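\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\intercal}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{Quantum Expectation-Maximization with a Likelihood Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum expectation-maximization (EM) algorithm of Miyahara, Aihara, and Lechner updates a Gaussian mixture model up to a Euclidean error. It requires balanced clusters, and its runtime depends on norms and condition numbers of the data.
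We give an algorithm that needs no such assumptions and comes within $\epsilon^2$ of the maximum of the EM auxiliary function whenever that maximum exists.
For $N$ points in $d$ dimensions and $K$ components, with hard or soft assignments, one iteration makes $\tilde O(\min\{N,d\sqrt{NK/\epsilon}\})$ queries, each of which returns a data point.
For bounded data and ridge-regularized covariances, $\tilde O(Kd^{3/2}\sqrt\rho/\epsilon)$ queries also suffice, where $\rho\ge1$ is a known bound on the squared Mahalanobis radii of the clusters.
For $d\ge3$, $N\ge4Kd$, and small $\epsilon$, we determine the quantum and the classical query complexity of an iteration in both settings, up to logarithmic factors.
On unrestricted data the classical complexity is $\Theta(N)$.
\end{abstract}

\maketitle

\section{Introduction}

Clustering is among the most studied applications of quantum computers to machine learning.
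After Kerenidis, Landman, Luongo, and Prakash introduced a quantum version of the $k$-means algorithm~\cite{KLLP}, Miyahara, Aihara, and Lechner (MAL) extended it to the expectation-maximization (EM) algorithm~\cite{DLR} for the Gaussian mixture model (GMM)~\cite{MAL}.
They consider $N$ points in $\mathbb R^d$ of squared norm at most $\eta$, divided by hard assignments into $K$ clusters of size $\Omega(N/K)$.
Their main result is that one iteration can be performed with Euclidean error $\delta$ in a time polylogarithmic in $N$.
With their choice of internal precisions, the runtime bound contains the term
\begin{align}
K^2d^2\,\kappa(V_2)\,\eta^4/\delta^3, \label{eq:MAL}
\end{align}
where $\kappa(V_2)$ is the condition number of the matrix of tensor squares of the data.

Kerenidis, Luongo, and Prakash independently treated soft assignments, also for balanced weights~\cite{KLP}.
Their leading term is $K^{4.5}d^2\eta^3/\delta^3$ times condition numbers and other matrix parameters.
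For $k$-means, condition numbers were later removed by Cornelissen, Doriguello, Luongo, and Tang~\cite{CDLT}, who used multivariate quantum mean estimation~\cite{CHJ} and also gave classical algorithms and lower bounds; see also Ref.~\cite{Chen}.
All of these works control an additive error in the parameters.
For a GMM, such an error does not by itself control the likelihood, since an arbitrarily small perturbation can make a sufficiently thin covariance matrix singular.
Multiplicative guarantees are known for a single second-moment matrix: Apers and Gribling approximate it within a factor $1\pm\gamma$ with $\tilde O(\sqrt{Nd}/\gamma)$ queries~\cite{AG}.
With $\gamma$ of order $\epsilon/\sqrt d$, this fits one Gaussian to within $\epsilon^2$ in average log-likelihood with $\tilde O(d\sqrt N/\epsilon)$ queries.

In this paper, we ask for an iteration that loses at most $\epsilon^2$ in the auxiliary function that EM maximizes.
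With soft assignments, such an iteration keeps the ascent property of EM up to $\epsilon^2$.
We show that
\begin{align}
\tilde O\Big(\min\Big\{N,\ d\sqrt{NK/\epsilon}\Big\}\Big) \label{eq:free}
\end{align}
queries suffice for every data set on which the exact update is nonsingular, whatever the weights, norms, and condition numbers.
Already for $K=1$, this improves the precision dependence obtained from Ref.~\cite{AG} quadratically.
For bounded data and ridge-regularized covariances, the cost becomes polylogarithmic in $N$, still for arbitrary weights.
For $d\ge3$, $N\ge4Kd$, and small $\epsilon$, we prove quantum and classical query lower bounds that match our algorithms in all parameters up to logarithmic factors.
Under the assumptions of MAL, and for $\delta\le1\le\eta$, a special case replaces Eq.~\eqref{eq:MAL} by $K^2d^2\min\{d\eta/\delta,\eta^2/\delta^2\}$, plus $Kd^3$ for classical matrix factorizations.

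Several ingredients come from earlier work.
Preconditioning the estimator of Ref.~\cite{CHJ} by a coarse spectral approximation is an idea of Ref.~\cite{AG}, which builds on repeated halving~\cite{Cohen}.
Finding the large terms of a sum by quantum search and estimating the rest goes back, for scalars, to Heinrich and Novak~\cite{HN}.
Our query lower bounds use the adversary method~\cite{Ambainis} and, as in Ref.~\cite{AdW}, hide the informative items in search problems.

The plan of the paper is the following.
Section~\ref{sec:classical} defines the approximate iteration, Sec.~\ref{sec:algorithm} describes the quantum algorithm, and Sec.~\ref{sec:analysis} states the main result and proves the upper bounds.
Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:discussion} makes the comparison with MAL, and Sec.~\ref{sec:conclusion} summarizes.

\section{Classical preliminaries} \label{sec:classical}

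We recall the EM algorithm, with an optional ridge parameter, and then define the approximation that we implement.
We write $\av{a}=N^{-1}\sum_i a_i$ for averages over the data $y_1,\dots,y_N\in\mathbb R^d$.
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\F$ the Frobenius norm.

\subsection{EM algorithm}

Let $\theta=\{\pi^k,\mu^k,\Sigma^k\}_{k=1}^K$, fix a ridge parameter $\lambda\ge0$, and put
\begin{align}
f^k_\theta(y)=\pi^k\,\cN(y;\mu^k,\Sigma^k)\,e^{-\frac\lambda2\tr(\Sigma^k)^{-1}},\qquad
L(\theta)=\Big\langle\ln\sum_kf^k_\theta(y)\Big\rangle .
\end{align}
For $\lambda=0$, $L$ is the ordinary average log-likelihood.

The E step assigns responsibilities $r_i^k=r^k(y_i)$.
The \emph{soft rule} is $r^k=f_\theta^k/\sum_{k'}f_\theta^{k'}$, and the \emph{hard rule} gives responsibility one to the first $k$ that maximizes $f_\theta^k$.
Our upper bounds hold for any known map from points to probability vectors that can be evaluated in $O(Kd^2)$ operations after $O(Kd^3)$ operations of preparation.
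Both rules are of this kind.

The M step returns $\theta_+$, given by
\begin{align}
\pi_+^k=\av{r^k},\quad
\mu_+^k=\frac{\av{r^ky}}{\pi_+^k},\quad
S^k=\frac{\av{r^k(y-\mu_+^k)(y-\mu_+^k)^\T}}{\pi_+^k},\quad
\Sigma_+^k=S^k+\lambda I .
\end{align}
Terms belonging to components with $\pi_+^k=0$ are omitted whenever they carry the factor $\pi_+^k$.
If $\lambda=0$, we assume $\Sigma_+^k\succ0$ for the other components, since otherwise the update is not a GMM.

\subsection{$\epsilon$-EM algorithm} \label{sec:eps}

The M step maximizes the auxiliary function $F(\theta')=\sum_k\av{r^k\ln f^k_{\theta'}(y)}$.
Since $\ln\cN$ is quadratic in $y$,
\begin{align}
F(\theta')=\sum_k\pi_+^k\Big[\ln\pi'^k+\E_{y\sim\cN(\mu_+^k,\Sigma_+^k)}\ln\cN(y;\mu'^k,\Sigma'^k)\Big].
\end{align}
Let $D^k$ be the Kullback--Leibler divergence $\KL\big(\cN(\mu_+^k,\Sigma_+^k)\,\|\,\cN(\mu'^k,\Sigma'^k)\big)$. Then
\begin{align}
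F(\theta_+)-F(\theta')=D(\theta_+\|\theta'):=\KL(\pi_+\|\pi')+\sum_k\pi_+^kD^k .
\end{align}
We call $\tilde\theta$ an \emph{$\epsilon$-step} from $\theta$ if $D(\theta_+\|\tilde\theta)\le\epsilon^2$.
The $\epsilon$-EM algorithm iterates such steps, in the spirit of generalized EM~\cite{DLR}.
For the soft rule, Jensen's inequality gives $L(\theta')-L(\theta)\ge F(\theta')-F(\theta)$, so an $\epsilon$-step satisfies
\begin{align}
L(\tilde\theta)\ge L(\theta)+D(\theta_+\|\theta)-\epsilon^2 . \label{eq:ascent}
\end{align}

The cost of a step depends on what is known about the data. Let
$q_i^k=(y_i-\mu_+^k)^\T(\Sigma_+^k)^{-1}(y_i-\mu_+^k)$, and call $\rho$ a \emph{radius bound} if $r_i^kq_i^k\le\rho$ for all $i$ and all nonempty components $k$.
We consider three settings, each with an effective dimension $s\ge1$.
\begin{enumerate}
\item[(A)] Nothing is assumed. We put $s=d$ and $\rho=\infty$.
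\item[(B)] We have $\lambda>0$ and $\|y_i\|^2\le\eta$ for a known $\eta\ge\lambda$. We put $R=\eta/\lambda$ and $s=\min\{d,R\}$. A radius bound $\rho\in[s,4R]$ is known. The choice $\rho=4R$ is always valid.
\item[(C)] A radius bound $\rho\ge d$ is known, and $\pi_+^k\ge\epsilon^2/(Kd)$ for all $k$. We put $s=d$.
\end{enumerate}
Settings (A) and (C) allow $\lambda=0$ and involve no norm bound.
Settings (A) and (B) allow arbitrary weights.
In all three,
\begin{align}
\av{r^kq^k}=\pi_+^k\tr\big[(\Sigma_+^k)^{-1}S^k\big]\le\pi_+^ks, \label{eq:first}
\end{align}
because $S^k\preceq\Sigma_+^k$ and, in setting (B), $\tr S^k\le\eta$.

\section{Quantum algorithm for the $\epsilon$-EM algorithm with the GMM} \label{sec:algorithm}

This section describes one iteration. The subroutines are collected in Appendix~\ref{app:quantum}.

\subsection{Overview of the algorithm}

A query is the unitary $|i\rangle|b\rangle\mapsto|i\rangle|b\oplus y_i\rangle$, or the reading of one point by a classical algorithm.
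For runtimes we assume a quantum random access memory (QRAM), so that a query takes time $\tilde O(d)$.
As in Ref.~\cite{CDLT}, arithmetic is treated as exact and of unit cost. We extend this to elementary functions and charge $O(d^3)$ for diagonalizing a $d\times d$ matrix.
Query counts do not depend on these conventions.

Define
\begin{align}
\cQ_1=N,\qquad \cQ_2=\sqrt{\frac{NKds}{\epsilon}},\qquad
\cQ_3=\frac{Kd\sqrt{\rho s}}{\epsilon},\qquad \cQ_4=\frac{K\rho s}{\epsilon^2}.
\end{align}
The algorithm follows \emph{route $j$} when $\cQ_j$ is the smallest of these.
Route 1 reads all the data and performs the exact update.
The other routes share four steps: a coarse estimation of the moments, a change of coordinates for each component, a fine estimation in these coordinates, and the update.
Routes 2 and 3 are quantum, and route 4 is classical.

Let $\Delta$ be the allowed failure probability and $c\le1/4$ a small absolute constant.
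We use a precision $\xi$ and a weight threshold $w$:
\begin{align}
\xi=\frac{c\epsilon}{\sqrt K},\qquad
w=\begin{cases}0&\text{on route 2},\\
c\epsilon^2/[Ks(1+\ln R)]&\text{on routes 3 and 4 in setting (B)},\\
c\epsilon^2/(Kd)&\text{on routes 3 and 4 in setting (C)}.\end{cases}
\end{align}

\subsection{Step I: Coarse estimation of the moments}

Let $z_i=(1,y_i)\in\mathbb R^{d+1}$ and $J=\mathrm{diag}(0,1,\dots,1)$, and define
\begin{align}
A_i^k=r_i^k(z_iz_i^\T+\lambda J),\qquad
M^k=\av{A^k}=\pi_+^k\begin{pmatrix}1&\mu_+^{k\T}\\ \mu_+^k&\Sigma_+^k+\mu_+^k\mu_+^{k\T}\end{pmatrix}. \label{eq:M}
\end{align}
On route 2, we apply Lemma~\ref{lem:spectral} to the $N$ block-diagonal matrices $A_i=\bigoplus_kA_i^k$. This approximates their average within a factor $1\pm0.1$.
On routes 3 and 4, we instead take
\begin{align}
n=\Theta\Big(\frac\rho w\ln\frac{2Kd}\Delta\Big)
\end{align}
independent uniform indices, with a sufficiently large constant.
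Route 4 averages the corresponding $A_i$ exactly.
Route 3 approximates their average by Lemma~\ref{lem:spectral}; its indices are read from a random string and are never listed.
We denote the diagonal blocks of the result by $\tilde M^k$.

\subsection{Step II: Whitening of the components}

Let $p^k$ be the upper-left entry of $\tilde M^k$.
We \emph{retain} component $k$ if $p^k>2w$ and \emph{discard} it otherwise.
For a retained component, we define $m^k$, $\Gamma^k$, and $x_i^k$ by
\begin{align}
\tilde M^k=p^k\begin{pmatrix}1&m^{k\T}\\ m^k&\Gamma^k+m^km^{k\T}\end{pmatrix},\qquad
x_i^k=(\Gamma^k)^{-1/2}(y_i-m^k).
\end{align}

\subsection{Step III: Fine estimation of the moments}

For each retained component, consider the vector
\begin{align}
X_i^k=\frac{r_i^k}{\sqrt{p^k}}\big(\sqrt s,\ x_i^k,\ x_i^k\otimes x_i^k\big)\in\mathbb R^{1+d+d^2}.
\end{align}
We compute estimates with
\begin{align}
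\|\tilde X^k-\av{X^k}\|\le\xi\quad\text{for all retained }k. \label{eq:fine}
\end{align}
Routes 2 and 3 estimate the mean of the concatenation $X_i=\bigoplus_kX_i^k$ with error $\zeta=\xi/\sqrt{1+d+d^2}$ in each coordinate.
Route 2 uses Lemma~\ref{lem:mean}(b), and route 3 uses Lemma~\ref{lem:mean}(a).
Route 4 applies Lemma~\ref{lem:mean}(c) to every component, with the same samples for all of them.

\subsection{Step IV: Update of the parameters}

Fix a retained component and suppress its index.
Write $\tilde X/\sqrt p=(\sqrt s\,\hat a,\hat b,\hat H)$, with $\hat H$ viewed as a $d\times d$ matrix.
Let $\mathcal B$ be the unit ball of $\mathbb R^d$, and let $\mathcal K$ be the set of symmetric matrices $C$ with $I/2\preceq C\preceq2I$.
With $\Proj$ denoting the nearest point in the Euclidean or Frobenius norm, put
\begin{align}
\tilde a=\Proj_{[1/2,2]}\hat a,\qquad
\tilde\nu=\Proj_{\mathcal B}(\hat b/\tilde a),\qquad
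\tilde C=\Proj_{\mathcal K}\big(\hat H/\tilde a-\tilde\nu\tilde\nu^\T+\lambda\Gamma^{-1}\big).
\end{align}
The last projection symmetrizes the matrix and clips its eigenvalues.
The projections matter for light components, for which Eq.~\eqref{eq:fine} alone would not even ensure a positive covariance.
We then set
\begin{align}
\omega=\tilde ap,\qquad\tilde\mu=m+\Gamma^{1/2}\tilde\nu,\qquad\tilde\Sigma=\Gamma^{1/2}\tilde C\,\Gamma^{1/2}.
\end{align}
A discarded component receives $\omega=w$ and $\tilde\mu=0$, with $\tilde\Sigma=(\lambda+\eta/d)I$ in setting (B) and $\tilde\Sigma=I$ otherwise.
Finally, $\tilde\pi^k=\omega^k/\sum_{k'}\omega^{k'}$.

\section{Analysis of errors and runtime} \label{sec:analysis}

We state the results first, and then prove the error bound and the runtime bound in turn.

\subsection{Main result}

Put
\begin{align}
\cQ=\min\bigg\{N,\ \sqrt{\frac{NKds}{\epsilon}},\ \frac{Kd\sqrt{\rho s}}{\epsilon},\ \frac{K\rho s}{\epsilon^2}\bigg\},\qquad
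\cC=\min\bigg\{N,\ \frac{K\rho s}{\epsilon^2}\bigg\}.
\end{align}

\begin{theorem} \label{thm:upper}
Let $0<\epsilon\le1$ and $0<\Delta\le1/3$.
In each of the settings \textup{(A)--(C)}, with probability at least $1-\Delta$, the algorithm returns $\tilde\theta$ with
\begin{align}
\KL(\pi_+\|\tilde\pi)\le\frac{\epsilon^2}2,\qquad\pi_+^kD^k\le\frac{\epsilon^2}{2K}\quad\text{for every }k. \label{eq:guarantee}
\end{align}
In particular, $\tilde\theta$ is an $\epsilon$-step.
The algorithm makes $\tilde O(\cQ)$ queries and runs in time $\tilde O(Kd^2(\cQ+d))$.
A classical algorithm achieves the same with $\cC$ in place of $\cQ$.
\end{theorem}

\begin{theorem} \label{thm:lower}
Let $d\ge3$, $N\ge2K$, $0<\epsilon\le1/4000$, and $\lambda>0$.
Fix one of the settings \textup{(A)--(C)} and either the hard or the soft rule.
An algorithm that returns an $\epsilon$-step with probability at least $2/3$, for all $\theta$ and data allowed by the setting, needs $\Omega(\cQ)$ queries if it is quantum and $\Omega(\cC)$ queries if it is classical.
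In setting \textup{(A)}, the same holds for $\lambda=0$ if $N\ge4Kd$.
\end{theorem}

In setting (A), $\cQ$ is the expression in Eq.~\eqref{eq:free} and $\cC=N$.
Theorem~\ref{thm:upper} also gives a guarantee for a whole run.

\begin{corollary}
Use the soft rule with $\lambda>0$, in setting \textup{(A)} or in setting \textup{(B)} with $\rho=4R$.
Let $L_*=-\frac d2\ln(2\pi e\lambda)$.
Run $T\ge\max\{1,(L_*-L(\theta_0))/\epsilon^2\}$ iterations, each with failure probability $\Delta/T$.
With probability at least $1-\Delta$, the iterates are on average approximate fixed points of exact EM:
\begin{align}
\frac1T\sum_{t=0}^{T-1}D\big((\theta_t)_+\|\theta_t\big)\le2\epsilon^2 .
\end{align}
\end{corollary}

\begin{proof}
The function $x^{-1/2}e^{-\lambda/(2x)}$ is largest at $x=\lambda$.
Applying this to the eigenvalues of $\Sigma^k$ gives $f_\theta^k\le\pi^k(2\pi e\lambda)^{-d/2}$, so $L\le L_*$.
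Now sum Eq.~\eqref{eq:ascent} over the iterations.
\end{proof}

\subsection{Error analysis}

\begin{lemma} \label{lem:coarse}
With probability at least $1-\Delta/2$, every discarded component has $\pi_+^k\le3w$, and every retained component satisfies
\begin{align}
\frac12\le\frac{\pi_+^k}{p^k}\le2,\qquad
\frac12\Gamma^k\preceq\Sigma_+^k\preceq2\Gamma^k,\qquad
\|(\Gamma^k)^{-1/2}(\mu_+^k-m^k)\|\le1 . \label{eq:coarse}
\end{align}
\end{lemma}

\begin{proof}
We suppress $k$. By Eq.~\eqref{eq:M}, the quadratic form of $M$ at $(v_0,v)\in\mathbb R\times\mathbb R^d$ is
\begin{align}
\pi_+\big[(v_0+v^\T\mu_+)^2+v^\T\Sigma_+v\big]. \label{eq:form}
\end{align}
Hence $\pi_+\lambda J\preceq M$ and $z_i^\T M^{-1}z_i=(1+q_i)/\pi_+$.

Consider routes 3 and 4. If $\pi_+\ge w$, then
$A_i^k\preceq r_i(2+q_i)M/\pi_+\preceq(3\rho/w)M$.
By the matrix Chernoff bound of Appendix~\ref{app:ineq}, the sample average lies between $0.9M$ and $1.1M$, except with probability $\Delta/(4K)$.
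If $\pi_+<w$, the scalar Chernoff bound shows that the sample average of $r_i$ is at most $1.1w$, with the same exceptional probability.
We run Lemma~\ref{lem:spectral} with failure probability $\Delta/4$.
Outside these exceptional events, a component with $\pi_+<w$ has $p\le1.21w$ and is discarded, and every other component has
\begin{align}
\tfrac45M\preceq\tilde M\preceq\tfrac54M . \label{eq:sandwich}
\end{align}
On route 2, Eq.~\eqref{eq:sandwich} holds for all components directly by Lemma~\ref{lem:spectral}.

The upper-left entry of Eq.~\eqref{eq:sandwich} gives both claims on the weights.
Minimizing the quadratic forms over $v_0$ gives $\frac45\pi_+\Sigma_+\preceq p\Gamma\preceq\frac54\pi_+\Sigma_+$, so $\frac{16}{25}\Gamma\preceq\Sigma_+\preceq\frac{25}{16}\Gamma$.
Taking $v_0=-v^\T m$ in Eq.~\eqref{eq:form} gives $\Sigma_++(\mu_+-m)(\mu_+-m)^\T\preceq\frac{25}{16}\Gamma$.
The last claim follows from $\frac{25}{16}-\frac{16}{25}<1$.
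\end{proof}

We now derive Eq.~\eqref{eq:guarantee} from Lemma~\ref{lem:coarse} and Eq.~\eqref{eq:fine}.
For a retained component, put
\begin{align}
a=\pi_+/p,\quad\nu=\Gamma^{-1/2}(\mu_+-m),\quad U=\Gamma^{-1/2}S\,\Gamma^{-1/2},\quad C=U+\lambda\Gamma^{-1}.
\end{align}
Then $\av X/\sqrt p=(\sqrt s\,a,b,H)$ with $b=a\nu$ and $H=a(U+\nu\nu^\T)$.
By Eq.~\eqref{eq:coarse}, we have $a\in[1/2,2]$, $\nu\in\mathcal B$, and $C\in\mathcal K$.
These sets are convex, so the projections of step IV do not increase the errors.
Moreover, $\|U\|\le2$ and $\tr U\le2\tr(\Sigma_+^{-1}S)\le2s$.
Thus $\|U\|_\F\le2\sqrt s$ and $\|H\|_\F\le6\sqrt s$.

Let $\chi=\xi/\sqrt p$, which need not be small.
Equation~\eqref{eq:fine} gives $|\tilde a-a|\le\chi/\sqrt s$, hence $|1/\tilde a-1/a|\le4\chi/\sqrt s$, and
\begin{align}
\|\tilde\nu-\nu\|&\le2\chi+4\chi\|b\|\le10\chi,\\
\|\tilde C-C\|_\F&\le2\chi+4\chi\|H\|_\F/\sqrt s+2\|\tilde\nu-\nu\|\le46\chi .
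\end{align}
The divergence $D^k$ is invariant under invertible affine maps.
Equation~\eqref{eq:klupper} therefore gives $D^k=O(\chi^2)$, and we obtain
\begin{align}
\pi_+D^k=O(\xi^2),\qquad\frac{(\pi_+-\omega)^2}{\omega}=\frac{p(a-\tilde a)^2}{\tilde a}\le2\xi^2 . \label{eq:retained}
\end{align}

On route 2, a discarded component has $\pi_+=\omega=0$ and contributes nothing.
In setting (C), nothing is discarded, since $\pi_+>3w$.
In the remaining case we are in setting (B).
There $\tr\Sigma_++\|\mu_+\|^2\le d\lambda+\eta$ and $\Sigma_+\succeq\lambda I$, so
\begin{align}
D^k=\frac12\bigg[\frac{\tr\Sigma_++\|\mu_+\|^2}{\lambda+\eta/d}-d+\ln\frac{(\lambda+\eta/d)^d}{\det\Sigma_+}\bigg]
\le\frac d2\ln\Big(1+\frac Rd\Big)\le\frac s2(1+\ln R).
\end{align}
Since $\pi_+\le3w$ and $\omega=w$,
\begin{align}
\pi_+D^k\le\frac{3c\epsilon^2}{2K},\qquad\frac{(\pi_+-\omega)^2}{\omega}\le4w\le\frac{4c\epsilon^2}K . \label{eq:discarded}
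\end{align}
Finally, two applications of $\ln x\le x-1$ give
\begin{align}
\KL(\pi_+\|\tilde\pi)=\sum_k\pi_+^k\ln\frac{\pi_+^k}{\omega^k}+\ln\sum_k\omega^k\le\sum_{k:\,\omega^k>0}\frac{(\pi_+^k-\omega^k)^2}{\omega^k}.
\end{align}
For small $c$, Eqs.~\eqref{eq:retained} and \eqref{eq:discarded} now imply Eq.~\eqref{eq:guarantee}.

\subsection{Runtime}

We first count the queries of step I. The matrices $A_i$ have order $K(d+1)$, and $n=\tilde O(K\rho s/\epsilon^2)$.
Route 2 uses $\tilde O(\sqrt{NKd})\le\tilde O(\cQ_2)$ queries.
Route 3 uses $\tilde O(\sqrt{nKd})=\tilde O(K\sqrt{d\rho s}/\epsilon)\le\tilde O(\cQ_3)$ queries.
Route 4 uses $n=\tilde O(\cQ_4)$ queries.

For step III, assume the conclusion of Lemma~\ref{lem:coarse}.
Then $\|x_i^k\|^2\le4q_i^k+2$, so
\begin{align}
\|X_i^k\|=O\Big(r_i^k(s+q_i^k)\big/\sqrt{\pi_+^k}\Big).
\end{align}
Equation~\eqref{eq:first} gives $\av{r^k(s+q^k)}\le2s\pi_+^k$, while $r_i^k(s+q_i^k)\le2\rho$ for every $i$. Therefore
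\begin{align}
\av{\|X^k\|}=O\big(s\sqrt{\pi_+^k}\big),\qquad\av{\|X^k\|^2}=O(\rho s).
\end{align}
Summing over $k$ and using $\sum_k\sqrt{\pi_+^k}\le\sqrt K$, we find
\begin{align}
\av{\|X\|}=O(s\sqrt K),\qquad\av{\|X\|^2}=O(K\rho s).
\end{align}
The weights no longer appear, and all implicit constants are absolute.
With $\zeta=\Theta(\epsilon/(d\sqrt K))$, Lemma~\ref{lem:mean} achieves Eq.~\eqref{eq:fine} with probability at least $1-\Delta/2$.
Up to logarithmic factors, the query counts on routes 2, 3, and 4 are
\begin{align}
\sqrt{\frac{Ns\sqrt K}{\zeta}}=O(\cQ_2),\qquad\frac{\sqrt{K\rho s}}{\zeta}=O(\cQ_3),\qquad\frac{\rho s}{\xi^2}=O(\cQ_4).
\end{align}
A run that exceeds its budget or meets a singular $\Gamma^k$ is stopped; this happens only within the failure events already counted.

Evaluating $A_i$, its sampling score in Lemma~\ref{lem:spectral}, or $X_i$ takes $O(1)$ queries and $O(Kd^2)$ operations.
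The subroutines spend $\tilde O(Kd^2)$ further operations per query.
The remaining work consists of $\tilde O(K)$ operations on matrices of order at most $d+1$, which cost $\tilde O(Kd^3)$ in total.
The better of routes 1 and 4 is the classical algorithm.
This proves Theorem~\ref{thm:upper}.

\section{Lower bounds} \label{sec:lower}

We give two families of hard data sets.
The first proves Theorem~\ref{thm:lower}.
The second gives conditional evidence that the factor $\sqrt N$ in Eq.~\eqref{eq:free} survives polynomial-time preprocessing of the data.

\subsection{Example I: Hidden correlations}

We reduce from the following problem.
There are $G$ groups, each group has $\ell$ blocks, and each block has $B$ cells.
Exactly one cell of a block is nonzero, and it holds $+1$ or $-1$.
The sum over group $g$ is promised to be $\beta_g\ell/v$ with $\beta_g=\pm1$, where $v$ is an odd positive integer and $\ell\in\{v,v^2\}$.
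Each index of the oracle returns a value that depends on at most one cell.

\begin{lemma} \label{lem:hidden}
Suppose that an algorithm determines at least $90\%$ of the signs $\beta_g$ with probability at least $2/3$ on every input.
If $\ell=v$, it makes $\Omega(G\ell\sqrt B)$ quantum queries.
If $\ell=v^2$ and the algorithm is classical, it makes $\Omega(G\ell B)$ queries.
\end{lemma}

\begin{proof}
Draw a uniformly random valid input, and let $e_g$ be the probability of an error on $\beta_g$.
The average of $e_g$ over $g$ is at most $\frac13+\frac23\cdot\frac1{10}=0.4$.

\emph{Quantum case.}
Put $\ell'=(\ell+1)/2$. For each $g$, define a random pair $(x,x')$ as follows.
Draw $x$ conditioned on $\beta_g=-1$. Choose one of the $\ell'$ negative blocks of group $g$ uniformly, and replace it by a positive block with a fresh uniform position to obtain $x'$.
Then $x'$ is uniform conditioned on $\beta_g=1$, and $x$ arises from $x'$ by the symmetric procedure.
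Let $c_-$ and $c_+$ be the old and the new nonzero cell.

Defer all measurements, let $\psi_x$ be the current state on input $x$, and put $W_g=\E\langle\psi_x|\psi_{x'}\rangle$.
Initially $W_g=1$.
At the end, splitting both states according to the answer for $\beta_g$ and applying the Cauchy--Schwarz inequality gives $|W_g|\le2\sqrt{e_g(1-e_g)}$.
By concavity, $\sum_g|W_g|\le2\sqrt{0.24}\,G<0.98G$ at the end.

Let $\Pi_c$ project onto the query indices that depend on cell $c$, and let $\Pi_g$ be the sum of these projectors over group $g$.
Only queries change $W_g$, and one query changes it by at most
\begin{align}
2\,\E\sum_{c\in\{c_-,c_+\}}\|\Pi_c\psi_x\|\,\|\Pi_c\psi_{x'}\| .
\end{align}
A fixed cell equals $c_-$ with probability at most $1/\ell'$ given $x$, and at most $1/(\ell'B)$ given $x'$.
Using $2ab\le B^{-1/2}a^2+B^{1/2}b^2$, we bound the contribution of $c_-$ by
\begin{align}
\frac{\E\|\Pi_g\psi_x\|^2+\E\|\Pi_g\psi_{x'}\|^2}{\ell'\sqrt B}=\frac{2\,\E\|\Pi_g\psi\|^2}{\ell'\sqrt B},
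\end{align}
where the last expectation is over the unconditioned input.
The same bound holds for $c_+$.
The $\Pi_g$ are mutually orthogonal, so a query changes $\sum_gW_g$ by at most $8/(\ell\sqrt B)$.
This proves the quantum bound.

\emph{Classical case.}
We may fix the random bits of the algorithm so that the average error stays at most $0.4$. Suppose that it makes $n$ queries.
Each of the first $\lceil B/2\rceil$ queries to a block discovers its nonzero cell with conditional probability at most $2/B$, and at most $2n/B$ blocks receive more queries than that.
So the expected number of discoveries is at most $4n/B$.

By exchangeability, we may draw the $\ell$ signs of each group in advance, as a uniformly random list with the required sum, and hand them out in the order of discovery.
Let $j=\lfloor\ell/10^4\rfloor$.
For each of the first $j$ entries, the conditional probabilities of $+1$ under $\beta_g=\pm1$ lie in $[1/4,3/4]$ and differ by at most $2/v$.
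By the chain rule, the divergence between the two laws of these entries is at most $22j/\ell$.
By Pinsker's inequality, their total variation distance is below $0.04$.

If the algorithm is made to stop and guess at the $(j+1)$th discovery in group $g$, without seeing that sign, it therefore errs on $\beta_g$ with probability at least $0.48$.
Hence it makes more than $j$ discoveries in group $g$ with probability at least $0.48-e_g$.
Summing over $g$ gives $4n/B\ge0.08\,G(j+1)=\Omega(G\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\lambda>0$.
In setting (A), we may replace $\rho=\infty$ by $\rho=Nd$, which changes neither $\cQ$ nor $\cC$.
In settings (A) and (C), put $\eta=\rho\lambda$. Thus $\rho\lambda\le4\eta$ in all cases.

\emph{The data.}
Let $V=1/(4000\epsilon)\ge1$, $d'=\lfloor(d-1)/2\rfloor$, and $n_0=\lfloor N/K\rfloor$.
Take $\ell=v$ in the quantum case and $\ell=v^2$ in the classical case.
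We will choose positive integers $h$, $v$, and $B$, with $v$ odd, such that
\begin{align}
h\le d',\qquad v\le V,\qquad hvB\le\rho V,\qquad2h^2\ell B\le n_0 . \label{eq:constraints}
\end{align}
Put $\alpha^2=\lambda hvB/(16V)$, so that $2\alpha^2\le\rho\lambda/8\le\eta/2$.
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.
Choose distinct centers $\mu^1,\dots,\mu^K$ on the axis of $\mathbf e_d$, with squared norms in $[\eta/4,\eta/2]$.

We use $G=Kh^2$ groups, indexed by $(k,a,b)$ with $1\le a,b\le h$.
A cell of this group yields two data points.
Both equal $\mu^k$ if the cell is zero. If it holds the sign $\sigma$, they are
\begin{align}
\mu^k\pm\alpha(\mathbf e_a+\sigma\mathbf e_{h+b}).
\end{align}
This gives a pattern of $2h^2\ell B$ points for each $k$.
Cluster $k$ has size $N^k\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$.
It contains $\lfloor n_0/(2h^2\ell B)\rfloor$ copies of its pattern and is filled up with copies of $\mu^k$.
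The patterns occupy a fraction $\varphi^k\ge1/4$ of the cluster.
All points satisfy $\|y_i\|^2\le\eta$.

Let $\theta$ have equal weights, means $\mu^k$, and covariances $\gamma I$.
The hard rule assigns every point to its own cluster, and $\mu_+^k=\mu^k$.
The first $2h$ diagonal entries of $S^k$ equal $\varphi^k\alpha^2/(hB)\le\lambda/16$.
Up to symmetry, its only other nonzero entries are
\begin{align}
S^k_{a,h+b}=\beta_{kab}\frac{\varphi^k\alpha^2}{h^2vB}=\beta_{kab}\frac{250\,\varphi^k\lambda\epsilon}{h}.
\end{align}
Absolute row sums give $\|S^k\|\le\lambda/8$. Consequently,
\begin{align}
\pi_+^k>\frac1{3K},\qquad\|\Sigma_+^k\|<2\lambda,\qquad
\beta_{kab}(\Sigma_+^k)_{a,h+b}>\frac{50\lambda\epsilon}h,\qquad r_i^kq_i^k<\rho . \label{eq:strict}
\end{align}
As $\gamma\to0$, the soft responsibilities tend to the hard ones.
There are finitely many instances, so for one sufficiently small $\gamma$ these strict inequalities also hold for the soft rule on all of them.
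In particular, the instances are allowed by the setting.

\emph{Decoding.}
Given an $\epsilon$-step, guess $\beta_{kab}$ to be the sign of $\tilde\Sigma^k_{a,h+b}$.
If a fraction $u^k$ of the guesses for cluster $k$ is wrong, then $\|\tilde\Sigma^k-\Sigma_+^k\|_\F^2\ge2500u^k\lambda^2\epsilon^2$.
Equation~\eqref{eq:kllower} gives $D^k\ge2500u^k\epsilon^2/64$.
Since $\sum_k\pi_+^kD^k\le\epsilon^2$, the average of $u^k$ is at most $192/2500<0.1$.
Lemma~\ref{lem:hidden} now yields the quantum bound $\Omega(Kh^2\ell\sqrt B)$ and the classical bound $\Omega(Kh^2\ell B)$.

\emph{Choice of parameters.}
In the quantum case, start from $h=\min\{d',\lfloor sV\rfloor\}$ and the largest odd $v\le\min\{V,sV/h\}$.
Since $s\le d\le4d'$, we have $1\le sV/h\le4V$, so $v=\Theta(sV/h)$.
In the classical case, start from $h=\min\{d',\lfloor s\rfloor\}$ and the largest odd $v\le V$.
In both cases $hv\le sV$, and $m_0:=h^2\ell$ satisfies
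\begin{align}
m_0=\Theta(\min\{ds/\epsilon,s^2/\epsilon^2\})\ \ \text{(quantum)},\qquad m_0=\Theta(s^2/\epsilon^2)\ \ \text{(classical)}.
\end{align}
If $2m_0\le n_0$, take $B=\lfloor\min\{\rho/s,n_0/(2m_0)\}\rfloor$.
Otherwise take $B=1$, and decrease first $v$ in steps of two and then $h$ in steps of one, until $2h^2\ell\le n_0$.
Each step changes $h^2\ell$ by a factor of at most nine, so we end with $Kh^2\ell=\Theta(N)$.
In either case Eq.~\eqref{eq:constraints} holds.

The classical bound is then $\Omega(\min\{N,Km_0\rho/s\})=\Omega(\cC)$. The quantum bound is
\begin{align}
\Omega\Big(\min\Big\{N,\ \sqrt{NKm_0},\ Km_0\sqrt{\rho/s}\Big\}\Big).
\end{align}
If $s=d$, these three terms are of order $\cQ_1$, $\cQ_2$, and $\cQ_3$.
If $s=R<d$, then $s\le\rho\le4s$, so $Km_0=\Theta(\min\{\cQ_3,\cQ_4\})$, and the bound is $\Omega(\min\{N,Km_0\})$.
In both cases it is $\Omega(\cQ)$.

\emph{No ridge.}
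Finally, consider setting (A) with $\lambda=0$ and $N\ge4Kd$.
Carry out the construction with $1$ in place of $\lambda$ and with $n_0=\lfloor N/K\rfloor-2d\ge2d$.
Then still $n_0=\Theta(N/K)$ and $\varphi^k\ge1/4$.
Replace $2d$ filler points of cluster $k$ by $\mu^k\pm\sqrt{N^k/2}\,\mathbf e_j$ for $j=1,\dots,d$.
Move the centers far enough apart that the hard rule still recovers the clusters.
The new points add exactly $I$ to each covariance.
So the first three inequalities of Eq.~\eqref{eq:strict} hold with $1$ in place of $\lambda$, and the rest of the proof is unchanged.
\end{proof}

MAL also assume unitaries that prepare the amplitude encoding of $y_i$ and the state proportional to $\sum_i\|y_i\|\,|i\rangle$.
For $\lambda>0$, the norms in our instances lie in $[\sqrt\eta/2,\sqrt\eta]$, and their multiset is known.
Both states can therefore be prepared with $O(1)$ of our queries, the second by exact amplitude amplification~\cite{BHMT}.
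The same is true for the vectors $y_i\otimes y_i$.
The quantum lower bound for $\lambda>0$ thus persists when these unitaries are supplied as black boxes.

\subsection{Example II: Preprocessed data}

\begin{theorem}
Consider setting \textup{(A)} with $K=2$, $\epsilon=1/20$, $\lambda=1/(100Nd)$, and the hard or the soft rule.
Suppose that, after a deterministic polynomial-time preprocessing of the data into a QRAM, a quantum algorithm returns an $\epsilon$-step from any given $\theta$ with probability at least $2/3$ in time $N^{1/2-\gamma}\mathrm{poly}(d)$, for some constant $\gamma>0$.
Then satisfiability of CNF formulas with $n$ variables and $d$ clauses can be decided in quantum time $2^{(1/2-\gamma')n}\mathrm{poly}(n,d)$, for some $\gamma'>0$, on a machine with read-write quantum random access.
\end{theorem}

The conclusion would refute the quantum strong exponential-time hypothesis~\cite{ACLWZ,BPS} in that machine model.
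The proof uses the reduction of Williams from satisfiability to orthogonal vectors~\cite{Williams}.

\begin{proof}
We may assume that $n$ is large and $d\le2^n$.
Let the preprocessing take time $(Nd)^{c_0}$ with $c_0\ge1$, and put $n_1=\lfloor n/(4c_0)\rfloor$.
For each assignment of the first $n_1$ variables, let $a\in\{0,1\}^d$ mark the clauses that it does not satisfy.
Define vectors $b$ likewise for the other variables.
The formula is satisfiable if and only if $a^\T b=0$ for some pair.
A zero vector certifies satisfiability as soon as it is computed, so we need only treat nonzero $a$ and $b$.

Preprocess the data set that consists of all points $\pm a$ and equally many copies of the origin, so that $N=4\cdot2^{n_1}$.
Given $b$, let $\tau=10\ln(Nd)$, and let $\theta$ have equal weights, zero means, $(\Sigma^1)^{-1}=I+\tau bb^\T$, and $\Sigma^2=I$. Then
\begin{align}
2\ln\frac{f_\theta^1(y)}{f_\theta^2(y)}=\ln(1+\tau\|b\|^2)-\lambda\tau\|b\|^2-\tau(b^\T y)^2 .
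\end{align}
For large $n$ and either rule, $r^1(y)\ge1/2$ if $b^\T y=0$, while $r^1(y)\le\sqrt{1+\tau d}\,e^{-\tau/2}\le\lambda/4$ if $|b^\T y|\ge1$.
Thus $\pi_+^1\ge1/4$, and $\mu_+^1=0$ by symmetry.
If some $a$ is orthogonal to $b$, then $\tr\Sigma_+^1\ge1/N$.
Otherwise $\tr\Sigma_+^1\le2\lambda d=1/(50N)$.

An $\epsilon$-step has $D^1\le1/100$, so Eq.~\eqref{eq:kllower} gives $0.6\,\Sigma_+^1\preceq\tilde\Sigma^1\preceq1.4\,\Sigma_+^1$.
Hence $\tr\tilde\Sigma^1$ distinguishes the two cases.
We amplify this test by majority voting and run Grover search over $b$.
The total time is $(2^{n/4}+2^{n/2-\gamma n_1})\,\mathrm{poly}(n,d)$.
\end{proof}

\section{Discussions} \label{sec:discussion}

We now derive the Euclidean guarantee of MAL from Theorem~\ref{thm:upper}.
Assume that $\pi_+^k=\Omega(1/K)$ and $\|y_i\|^2\le\eta$, and let $\delta\le1\le\eta$.
The theorem allows any assignment rule, so we may keep the unregularized hard or soft rule and use $\lambda=\eta$ in the M step alone.
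This is setting (B) with $R=s=1$ and $\rho=4$.

Equation~\eqref{eq:guarantee} gives $D^k=O(\epsilon^2)$ for every $k$, and $\|\Sigma_+^k\|\le2\eta$.
For small $\epsilon$, Eqs.~\eqref{eq:kllower} and \eqref{eq:kl} and Pinsker's inequality yield, in turn,
\begin{align}
\|(\tilde\Sigma^k-\eta I)-S^k\|_\F=O(\eta\epsilon),\qquad
\|\tilde\mu^k-\mu_+^k\|=O(\sqrt\eta\,\epsilon),\qquad\|\tilde\pi-\pi_+\|_1\le\epsilon .
\end{align}
Taking $\epsilon$ to be a small multiple of $\delta/\eta$, we obtain all parameters with error $\delta$ in time
\begin{align}
\tilde O\bigg(K^2d^2\min\bigg\{\frac{d\eta}\delta,\frac{\eta^2}{\delta^2}\bigg\}+Kd^3\bigg).
\end{align}
The first term is smaller than Eq.~\eqref{eq:MAL} by a factor of at least $\kappa(V_2)\eta^2/\delta$.
The second is the classical cost of factorizing $K$ matrices. It has no counterpart in the bound of MAL, who assume access to the square roots of the covariance matrices.

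Theorems~\ref{thm:upper} and \ref{thm:lower} also show what a step costs once the likelihood is taken into account.
The relevant quantity is the Mahalanobis radius, which for $\lambda=0$ is invariant under affine maps of the data.
When $\rho=\tilde O(d)$ in setting (C), as is typical of Gaussian clusters of any shape, $\tilde O(Kd^2/\epsilon)$ quantum queries suffice, whereas a classical algorithm needs $\Omega(\min\{N,Kd^2/\epsilon^2\})$.
As $\rho$ grows, the quantum cost increases like $\sqrt\rho$ and the classical cost like $\rho$, until they reach Eq.~\eqref{eq:free} and $N$, respectively.

\section{Conclusion} \label{sec:conclusion}

We have given a quantum EM iteration for the GMM that nearly maximizes the auxiliary function, without balance or condition-number assumptions.
In the parameter range of Theorem~\ref{thm:lower}, its query complexity and that of its classical counterpart are optimal up to logarithmic factors.
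The lower bounds concern one iteration from a worst-case $\theta$, and they count queries to whole data points.
We have not shown that the $\tilde O(Kd^2)$ operations spent per query are necessary, and the optimal cost of a complete run remains open.

\appendix

\section{Big $O$ notation}

The constants in $O$, $\Omega$, and $\Theta$ are absolute, except that in Sec.~\ref{sec:discussion} they depend on the constant in the balance assumption.
The notation $\tilde O$ hides factors polylogarithmic in $N$, $K$, $d$, $1/\epsilon$, and $1/\Delta$, and in $R$ and $\rho$ when these are defined and finite.
In Lemmas~\ref{lem:mean} and \ref{lem:spectral}, it hides logarithms of the parameters of the lemma.

\section{Quantum preliminaries} \label{app:quantum}

\subsection{Search and random strings}

If at most $m\ge1$ of $n$ items are marked, all of them can be found with probability at least $1-\Delta$ with $\tilde O(\sqrt{nm})$ queries and operations, by repeating Claim~2 of Ref.~\cite{AdW}.

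A quantum algorithm of runtime $T$ that queries a uniformly random string can be simulated without the string, with the same output distribution, in time $\tilde O(T)$ with a QRAM (Claim~1 of Ref.~\cite{AdW}).
The simulation adds no data queries.
We may therefore attach independent random choices to all indices without storing them.
Rounding their probabilities to logarithmically many bits changes the joint law by a negligible amount in total variation.

\subsection{Mean estimation}

We use Theorem~3.3 of Ref.~\cite{CHJ}, with the operation count given in Fact~4 of Ref.~\cite{CDLT}.
Let $X_1,\dots,X_N\in\mathbb R^P$ satisfy $\|X_i\|\le1$ and $\av{\|X\|}\le L_0$ for a known $L_0\le1$.
Then $\tilde O(n)$ coherent evaluations of $X$ and $\tilde O(nP)$ operations estimate all coordinates of $\av X$ within $\sqrt{L_0}\log(P/\Delta)/n$, with probability at least $1-\Delta$.
Parts (a) and (c) below are standard, and part (b) is a vector form of the splitting used in Ref.~\cite{HN}.

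\begin{lemma} \label{lem:mean}
Let $X_1,\dots,X_N\in\mathbb R^P$, and let $\sigma$ be known. Each of the following holds with failure probability at most $\Delta$.
\begin{enumerate}
\item[(a)] If $\av{\|X\|^2}\le\sigma^2$, then $\tilde O(\sigma/\zeta)$ quantum evaluations estimate all coordinates of $\av X$ within $\zeta$.
\item[(b)] If $\av{\|X\|}\le\sigma$, then $\tilde O(\sqrt{N\sigma/\zeta})$ quantum evaluations do the same.
\item[(c)] If $\av{\|X\|^2}\le\sigma^2$, then $\tilde O(\sigma^2/\zeta^2)$ uniform samples estimate $\av X$ within $\zeta$ in the Euclidean norm.
\end{enumerate}
Each evaluation or sample is accompanied by $\tilde O(P)$ operations.
\end{lemma}

\begin{proof}
If $\zeta\ge\sigma$, output zero. Assume $\zeta<\sigma$.

(a) Vectors of norm above $2\sigma^2/\zeta$ contribute at most $\zeta/2$ to the mean and are ignored.
Divide the others into the ball $\|X_i\|\le\sigma$, labeled $j=0$, and the logarithmically many shells $2^{j-1}\sigma<\|X_i\|\le2^j\sigma$.
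After division by $2^j\sigma$, the part of $X$ in shell $j$ has average norm at most $\min\{1,4^{1-j}\}$, by Markov's inequality.
The quoted theorem estimates its contribution within $2\sigma/n$, up to logarithms. So $n=\tilde O(\sigma/\zeta)$ suffices.

(b) At most $\sigma/\zeta$ vectors have norm above $N\zeta$.
Find them with $\tilde O(\sqrt{N\sigma/\zeta})$ evaluations and add them exactly.
With these vectors replaced by zero, the second moment is at most $N\zeta\sigma$.
Part (a) then needs $\tilde O(\sqrt{N\zeta\sigma}/\zeta)$ evaluations.

(c) The average of $\lceil90\sigma^2/\zeta^2\rceil$ samples is within $\zeta/3$ of $\av X$ with probability at least $0.9$.
Form $O(\ln(1/\Delta))$ such averages, and return one that is within $2\zeta/3$ of more than half of them.
\end{proof}

\subsection{Spectral approximation}

For rank-one summands, the next lemma is the constant-precision case of Theorem~3.1 of Ref.~\cite{AG}.
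Soft assignments and the ridge produce summands of higher rank, so we include a proof. It follows the repeated halving of Refs.~\cite{Cohen,AG}.

\begin{lemma} \label{lem:spectral}
Let $A_1,\dots,A_n\succeq0$ be matrices of order $P$ with sum $A$.
With probability at least $1-\Delta$, $\tilde O(\sqrt{nP})$ quantum evaluations of $i\mapsto A_i$ produce $Y$ with $0.9A\preceq Y\preceq1.1A$.
\end{lemma}

\begin{proof}
Write $A(\mathcal I)=\sum_{i\in\mathcal I}A_i$. For $Y\succeq0$, define the score
\begin{align}
u_i(Y)=\lim_{\gamma\downarrow0}\min\big\{1,\tr[(Y+\gamma I)^{-1}A_i]\big\}.
\end{align}
If $u_i(Y)<1$, then $A_i\preceq u_i(Y)Y$.
If $Y\succeq Y'/2$, then $u_i(Y)\le2u_i(Y')$.

Let $\mathcal I'$ contain each element of $\mathcal I$ independently with probability $1/2$. We claim that
\begin{align}
\E\sum_{i\in\mathcal I}u_i(A(\mathcal I'))\le4P . \label{eq:halving}
\end{align}
Fix $\gamma>0$ and put $g_i=\tr[(A(\mathcal I'\cup\{i\})+\gamma I)^{-1}A_i]$.
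This variable is independent of the event $i\in\mathcal I'$, so $\E\sum_{i\in\mathcal I}g_i=2\E\sum_{i\in\mathcal I'}g_i\le2P$.
Let $x_1,\dots,x_P\ge0$ be the eigenvalues of $(A(\mathcal I')+\gamma I)^{-1}A_i$, and let $x$ be their sum.
If $i\in\mathcal I'$, then $g_i=x$.
Otherwise $g_i=\sum_jx_j/(1+x_j)\ge x/(1+x)$.
In both cases $\min\{1,x\}\le2g_i$. Letting $\gamma\downarrow0$ proves Eq.~\eqref{eq:halving}.

Now form a chain $\{1,\dots,n\}=\mathcal I_0\supseteq\mathcal I_1\supseteq\dots\supseteq\mathcal I_{j_*}$ by repeated halving, with $j_*=\lceil\log_2(100n)\rceil$.
The last set is empty with probability at least $0.99$, and we put $Y_{j_*}=0$.
Given $Y_{j+1}$, select each $i\in\mathcal I_j$ independently with probability $p_i=\min\{1,\Lambda u_i(Y_{j+1})\}$, where $\Lambda$ is a large multiple of $\ln(2Pj_*)$.
Let $Y_j$ be the sum of $A_i/p_i$ over the selected indices.
Call $Y_j$ good if it lies between $\frac{39}{40}A(\mathcal I_j)$ and $\frac{41}{40}A(\mathcal I_j)$.

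Suppose that $Y_{j+1}$ is good.
If $p_i=0$, then $A_i=0$. If $0<p_i<1$, then $A_i/p_i\preceq Y_{j+1}/\Lambda\preceq2A(\mathcal I_j)/\Lambda$.
The terms with $p_i=1$ are deterministic and can be split into pieces that obey the same bound.
By the matrix Chernoff bound, $Y_j$ is good except with probability $1/(100j_*)$.
Moreover, the conditional expectation of the number of selected indices is at most $2\Lambda\sum_{i\in\mathcal I_j}u_i(A(\mathcal I_{j+1}))$.
By Eq.~\eqref{eq:halving} and Markov's inequality, with probability at least $0.95$ all $Y_j$ are good and $\tilde O(P)$ indices are selected in total.

Quantum search finds the selected indices of each level with $\tilde O(\sqrt{nP})$ evaluations.
A run that is stopped at this budget thus returns a good $Y_0$ with probability at least $0.9$.
Make $O(\ln(1/\Delta))$ runs, and return an output $Y$ such that $\frac{39}{41}Y'\preceq Y\preceq\frac{41}{39}Y'$ for more than half of the outputs $Y'$.
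If most runs are good, such a $Y$ exists and lies between $0.9A$ and $1.1A$.
\end{proof}

The score $u_i(Y)$ equals one if $A_i$ has positive trace against the projector onto $\ker Y$. Otherwise it equals $\min\{1,\tr(Y^+A_i)\}$, where $Y^+$ is the pseudoinverse.
For the block-diagonal matrices of step I, it can therefore be evaluated in $O(Kd^2)$ operations, after $O(Kd^3)$ operations per level.

\section{Inequalities for error analysis} \label{app:ineq}

We use the matrix Chernoff bound~\cite{Tropp} in the following form.
Let $Z_i\succeq0$ be independent random matrices of order $P$ with $\sum_i\E Z_i=M$ and $Z_i\preceq M/\Lambda$.
For $0<\gamma<1$, their sum lies between $(1-\gamma)M$ and $(1+\gamma)M$, except with probability at most $2Pe^{-\gamma^2\Lambda/3}$.

Next, let $D=\KL(\cN(\mu,\Sigma)\|\cN(\mu',\Sigma'))$, let $x_j$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, and put $\phi(x)=x-1-\ln x\ge0$. Then
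\begin{align}
2D=\sum_j\phi(x_j)+\|\Sigma'^{-1/2}(\mu-\mu')\|^2 . \label{eq:kl}
\end{align}
If $\Sigma,\Sigma'\in\mathcal K$, then $x_j\ge1/4$ and $\sum_j(x_j-1)^2\le4\|\Sigma-\Sigma'\|_\F^2$.
Since $\phi(x)\le(x-1)^2/x$, in this case
\begin{align}
D\le8\|\Sigma-\Sigma'\|_\F^2+\|\mu-\mu'\|^2 . \label{eq:klupper}
\end{align}
In the other direction, Taylor's theorem gives $\phi(x)\ge(x-1)^2/(2\max\{1,x\}^2)$, which is at least $(1/x-1)^2/8$ for $x\ge1/2$ and at least $1/8$ for $x\le1/2$.
The numbers $1/x_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Hence, for all $\Sigma,\Sigma'\succ0$,
\begin{align}
D\ge\frac1{16}\min\big\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_\F^2\big\}
\ge\frac1{16}\min\bigg\{1,\frac{\|\Sigma'-\Sigma\|_\F^2}{\|\Sigma\|^2}\bigg\}. \label{eq:kllower}
\end{align}

\end{document}
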